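# The Communication Cost of Exact Primal Decomposition over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **We study how many bits $N$ agents must broadcast to solve the resource allocation problem that primal decomposition associates with a Mixed-Integer Linear Program (MILP) with $S$ coupling constraints. The finite-time algorithm of Camisa and Notarstefano sends about $NS$ constraints in each message. For $\beta$-bit data with $32\log N\le\beta\le N/S$, we prove that every randomized broadcast algorithm computing an optimal allocation needs a product of message length and rounds of $\Omega(NS\beta/\log N)$ in the worst case. This holds even if the time-varying digraph has diameter two in every round. For fixed $S$, a randomized algorithm attains the bound up to polylogarithmic factors on synchronous networks with a known polylogarithmic flooding time, while fixed digraphs can be polynomially cheaper. Finally, for $S=2$, feasibility alone costs $\Omega(N)$ bits under every restriction factor below $N$, the value that makes communication unnecessary.**

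## I. Introduction

Primal decomposition lets a network of agents find a feasible solution of a MILP with coupling constraints. The agents divide the shared resources optimally in a convexified and restricted problem, and each of them then rounds its own share. When links are directed and unreliable, it is natural to ask how much communication this division requires.

In [1], Camisa and Notarstefano compute an optimal allocation in finite time over any jointly strongly connected digraph. Unlike the subgradient method of [2], their algorithm DiP-COGEN-MILP follows the constraint exchange scheme of [3], and each message carries $N(S+1)-S$ constraints. Whether this growth with $N$ can be avoided is left open. The communication complexity of convex and linear programming has been studied in [4]–[6] for known, fixed topologies, and recent lower bounds for coupled constraints [7] concern first-order methods. As for unknown topologies, the closest result is that of Kuhn and Oshman [8]: counting the nodes of a fixed digraph of diameter two takes $\Omega(N/B)$ rounds with $B$-bit broadcasts. Lower bounds for summation under failures are derived in [9] from a two-party "cycle promise" problem, which is applied to dynamic networks in [10]. The nearly quadratic bound of [11] concerns the dissemination of $N$ tokens by token-forwarding algorithms.

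Our main contribution is a lower bound of $\Omega(NS\beta/\log N)$ on message length times rounds, for $32\log N\le\beta\le N/S$. It applies to all broadcast algorithms that compute an optimal allocation. For fixed $S$, this is within a logarithmic factor of the size of one message of DiP-COGEN-MILP. Conversely, if the network is synchronous and has a known polylogarithmic flooding time, we show that the whole computation fits in polylogarithmically many messages of that size. We also prove that enlarging the restriction does not remove the dependence on $N$.

The bound of [8] is linear in $N$, and on a fixed digraph that cost is paid once, to build a spanning tree. We show that a time-varying digraph makes the agents pay it again for every $O(\log N)$ bits of the optimal price. To our knowledge, no such product bound was known. It is not a property of summation, since on the same networks one sum of $\beta$-bit numbers costs only $N\,\mathrm{polylog}\,N$ bits.

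Several ingredients are borrowed. Two listeners with overlapping in-neighborhoods appear in [8], and in our version their views obey a cycle promise as in [9]. We tensorize spectral norms as in [12], use pointer chasing as in [13], and encode pointers in a nested planar linear program in the spirit of [6]. The algorithm uses isolation [14] with geometric weights [15].

Section II fixes the problem and the model. Section III constructs the hard instances, Section IV proves the lower bounds, and Section V gives the algorithm. Logarithms are in base two.

## II. Problem Set-up and Communication Model

### A. Primal Decomposition

The agents consider the MILP
$$\min\ \sum_{i=1}^N c_i^\top \mathbf x_i\quad\text{subj. to}\quad \sum_{i=1}^N A_i\mathbf x_i\le b,\quad \mathbf x_i\in X_i, \tag{1}$$
where $b\in\mathbb R^S$ and $X_i$ is the set of mixed-integer points of a polytope. Only agent $i$ knows $c_i,A_i,X_i$. Let $A_i^s$ be row $s$ of $A_i$, and set
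$$L_i^s=\min_{\mathbf x\in X_i}A_i^s\mathbf x,\qquad \delta=\max_i\min_{\mathbf x\in X_i}\max_s\,(A_i^s\mathbf x-L_i^s).$$
For a restriction $\boldsymbol\sigma=k\delta\mathbf 1$, the convexified problem is
$$\min\ \sum_i c_i^\top \mathbf z_i\quad\text{subj. to}\quad \sum_i A_i\mathbf z_i\le b-\boldsymbol\sigma,\quad \mathbf z_i\in\mathrm{conv}(X_i). \tag{2}$$
As in [1], the restriction factor is $k=S+1$, except in Section IV-B. Given a penalty $R$, define
$$p_i(\mathbf y_i)=\min\{c_i^\top\mathbf z+Rv:\ A_i\mathbf z\le\mathbf y_i+v\mathbf 1,\ \mathbf z\in\mathrm{conv}(X_i),\ v\ge0\}. \tag{3}$$
An *optimal allocation* is a solution of the master problem
$$\min\ \sum_i p_i(\mathbf y_i)\quad\text{subj. to}\quad\sum_i\mathbf y_i=b-\boldsymbol\sigma. \tag{4}$$

*Assumption 2.1:* Problem (2) has a unique optimal solution and a Lagrange multiplier $\boldsymbol\mu$ with $\mathbf 1^\top\boldsymbol\mu<R$. □

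Under this assumption, an optimal allocation yields a feasible solution of (1) by a local computation in which agent $i$ uses only $\mathbf y_i$ [1, Proposition 2.4].

Let $\mathcal C(N,S,\beta)$ be the class of instances that satisfy Assumption 2.1 and have $\beta$-bit data in the following sense:

- at every vertex $\mathbf x$ of $\mathrm{conv}(X_i)$, the cost $c_i^\top\mathbf x$ and the entries of $A_i\mathbf x$ are integers of magnitude at most $2^\beta$;
- $R\le2^\beta$ is an integer, and the entries of $b-\boldsymbol\sigma$ are integers of magnitude at most $N2^\beta$.

### B. Broadcast Algorithms

In round $t$, each agent broadcasts one message of $B_t$ bits. It then receives the messages and the indices of its in-neighbors in a digraph $\mathcal G^t$. It is not told who has heard it. The number of rounds and the lengths $B_t$ are fixed in advance, and the *volume* of the algorithm is
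$$\Lambda=\sum_t B_t .$$
By padding, an algorithm that sends at most $B$ bits in each of $T$ rounds has volume at most $(B+1)T$.

The agents know their indices, the round number, and $N,b,\boldsymbol\sigma,R$. They have unlimited memory and computing power, and may share random bits. The graph sequence does not depend on these bits. It has *flooding time* $D$ if a message forwarded by all its recipients reaches everybody within $D$ rounds, whatever its origin and starting round. Such a sequence is jointly strongly connected.

*Remark 2.2 (Size of a basis):* The constraints exchanged in [1] come from vertices of the dual of (3). For fixed $S$ and $\beta\ge\log N$, each has $O(\beta)$ bits, so one message of DiP-COGEN-MILP has $O(N\beta)$ bits. □

## III. A Family of Hard Instances

We construct instances whose optimal price is written with $K$ digits. Each digit is a sum over the agents of table entries selected by the preceding digit.

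Let $N$ be large and $32\log N\le\beta\le N/S$. Put
$$r=\max\{1,\lfloor S/3\rfloor\},\qquad W=2^{\lfloor\beta/4\rfloor},\qquad K=\Big\lfloor\frac{r\log W}{7\log N}\Big\rfloor,$$
$$n=N-2K,\qquad Q=n^5,\qquad H=20nQ+1 .$$
Then $1\le K\le N/4$ and $K=\Theta(S\beta/\log N)$. Since $H\le N^7$, we also have $H^K\le W^r$.

Agents $1,\dots,n$ are *data agents*, and the other $2K$ are *relays*. Data agent $i$ holds tables $\omega_i=(f_{i,1},\dots,f_{i,K})$, where $f_{i,p}:\mathbb Z_Q\to\{1,\dots,Q\}$. Arguments of tables are read modulo $Q$. Define
$$s_0=0,\qquad d_p^\star=\sum_{i=1}^n f_{i,p}(s_{p-1}),\qquad s_p=d_p^\star\bmod Q. \tag{5}$$

### A. Local Options

A data agent chooses a word $d\in\{1,\dots,nQ\}^K$. With $d_0=0$, let
$$\lambda(d)=\sum_{p=1}^K d_pH^{K-p},\qquad \lambda_p(d)=\sum_{q<p}d_qH^{K-q},\qquad g_{i,p}(d)=n f_{i,p}(d_{p-1})H^{K-p}.$$
The *usage* and the *cost* of $d$ are
$$a_i(d)=2\sum_p g_{i,p}(d)-2\lambda(d),\qquad \gamma_i(d)=\lambda(d)^2-2\sum_p g_{i,p}(d)\lambda_p(d).$$
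These are integers with $|a_i|<W^r$ and $|\gamma_i|<W^{2r}$. By (5),
$$\sum_{i=1}^n a_i(d^\star)=0. \tag{6}$$

*Lemma 3.1:* Every word $e$ is the unique minimizer of $d\mapsto\gamma_i(d)+\lambda(e)a_i(d)$. Consequently, $a_i$ is injective. □

*Proof:* Write $\mu=\lambda(e)$. The function equals
$$(\lambda(d)-\mu)^2-\mu^2+2\sum_p g_{i,p}(d)\,(\mu-\lambda_p(d)).$$
Let $d\ne e$ first differ from $e$ in position $\tau$. Put $h=H^{K-\tau}$ and $\Delta=|\lambda(d)-\mu|$. The terms with $p\le\tau$ are the same for $d$ and $e$.

Since $\sum_{p>\tau}nQH^{K-p}\le h/20$, we have $\Delta\ge19h/20$, and $\sum_{p>\tau}g_{i,p}\le h/20$ for both words. For $p>\tau$, we also have
$$|\mu-\lambda_p(d)|\le\Delta+h/20,\qquad|\mu-\lambda_p(e)|\le h/20.$$
The value at $d$ therefore exceeds the value at $e$ by at least
$$\Delta^2-\tfrac h{10}\big(\Delta+\tfrac h{10}\big)>0.$$
Two distinct words with equal usage would each have smaller cost than the other, so $a_i$ is injective. ∎

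### B. The Coupled Problem

*Lemma 3.2:* To every choice of tables there corresponds an instance in $\mathcal C(N,S,\beta)$, of size polynomial in $N$, such that:

(i) the local problem of data agent $i$ depends only on $\omega_i$, while $b,\boldsymbol\sigma,R$ and the local problems of the relays do not depend on the tables;

(ii) $\omega_1$ and the component $\mathbf y_1$ of any optimal allocation determine $s_K$. □

*Proof:* Encode $d$ by binary indicators of its digits. Both $a_i$ and $\gamma_i$ are linear in these indicators and their pairwise products, and each product is imposed by linear inequalities. Thus $X_i$ has one point per word and a description of polynomial size. Set $R=2^\beta$, $b=\boldsymbol\sigma$ and $\lambda^\star=\lambda(d^\star)\in(0,W^r)$. Rows and local problems not specified below are zero, with $X_i=\{0\}$ in the latter case.

*Case $S\le2$.* Data agent $i$ has cost $\gamma_i(d)$ and contributes $a_i(d)$ to the first row, so $\delta=0$. Give that row the multiplier $\lambda^\star<R$. By Lemma 3.1, $d^\star$ uniquely minimizes the Lagrangian of each data agent. By (6), this choice makes the row tight.

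*Case $S\ge3$.* We spread usage and cost over $3r$ rows. Write
$$a_i=\sum_{j=0}^{r-1}a_{i,j}W^j,\qquad \gamma_i=\sum_{j=0}^{2r-1}\gamma_{i,j}W^j,$$
with integer digits, the leading one in $[-W,W]$ and the others in $[0,W-1]$. These digits are unique. We append them to $X_i$ as integer variables. They are the contributions of agent $i$ to $r$ usage rows and $2r$ cost rows, and its objective is zero.

One relay has continuous variables $e_1,\dots,e_{r-1},e'_1,\dots,e'_{2r}\in[-NW,NW]$ and objective $e'_{2r}$. With $e_0=e_r=e'_0=0$, it contributes $e_j-We_{j+1}$ to usage row $j$ and $e'_j-We'_{j+1}$ to cost row $j$. These values have magnitude at most $2NW^2\le2^\beta$.

In cost rows $0$ and $1$, this relay exceeds its minimum contribution by at least $NW-e'_1$ and $NW+e'_1$, respectively. One of these is at least $NW$, whereas a data agent exceeds its minimum by at most $2W$. Hence $\delta$ does not depend on the tables.

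Give usage row $j$ the multiplier $\lambda^\star W^{j-2r}$ and cost row $j$ the multiplier $W^{j-2r}$. The multipliers sum to at most $2/(W-1)<R$. The Lagrangian of the relay telescopes to zero. That of data agent $i$ is $W^{-2r}(\gamma_i+\lambda^\star a_i)$, which is uniquely minimized at $d^\star$. When all data agents choose $d^\star$, exactly one choice of $e,e'$ makes all rows tight. Indeed, solving the rows in order gives values of magnitude at most $2n$, and the last usage row holds by (6).

*Conclusion.* In both cases we have a feasible point $\mathbf z^\star$ of (2) and a complementary multiplier $\boldsymbol\mu$, positive on every specified row. Any optimal solution must minimize the Lagrangians and make these rows tight, so it equals $\mathbf z^\star$. This proves Assumption 2.1.

If $(\mathbf z,v)$ solves (3), then
$$p_i(\mathbf y_i)+\boldsymbol\mu^\top\mathbf y_i\ \ge\ (c_i+A_i^\top\boldsymbol\mu)^\top\mathbf z+(R-\mathbf 1^\top\boldsymbol\mu)v\ \ge\ (c_i+A_i^\top\boldsymbol\mu)^\top\mathbf z_i^\star .$$
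Equality holds for the feasible allocation $\mathbf y_i=A_i\mathbf z_i^\star$. Summing over $i$ shows that it holds for every optimal allocation. For $i=1$, equality forces $v=0$, $\mathbf z=\mathbf z_1^\star$, and $\mathbf y_1=A_1\mathbf z_1^\star$ on the specified rows. Thus $\mathbf y_1$ gives $a_1(d^\star)$, which gives $d^\star$ by injectivity. ∎

## IV. Analysis of Broadcast Algorithms

We begin with a lemma about two listeners. Let $\omega_1,\dots,\omega_m$ be independent random variables with finite ranges. Give each index an independent uniform label in $\{\text{left},\text{right},\text{both}\}$. The *left view* $U$ has $U_i=*$ if the label is "right", and $U_i=\omega_i$ otherwise. The *right view* $V$ is defined symmetrically.

*Lemma 4.1:* Let $\psi_i$ be complex functions with $|\psi_i|=1$ and $|\mathbb E\,\psi_i(\omega_i)|\le1/2$. For all functions $F,G$ of modulus at most one,
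$$\Big|\mathbb E\Big[F(U)\,\overline{G(V)}\prod_{i=1}^m\psi_i(\omega_i)\Big]\Big|\le e^{-m/90}.\qquad\square$$

*Proof:* The expectation is a form on the $L^2$ spaces of $U$ and $V$, and it is the tensor product of the one-coordinate forms. Operator norms multiply, so it suffices to bound the norm by $1-1/90$ when $m=1$.

Normalize $\mathbb E|F(U)|^2=\mathbb E|G(V)|^2=1$, and multiply $F$ by a phase so that the form is nonnegative. Let $\|\cdot\|$ be the $L^2$ norm for the law of $\omega$, and put
$$\epsilon_1=\|\psi F-G(*)\|,\qquad \epsilon_2=\|\psi F(*)-G\|,\qquad \epsilon_3=\|\psi F-G\|,$$
with sum $\epsilon$. The form equals
$$1-\tfrac12\mathbb E|\psi F(U)-G(V)|^2=1-\tfrac16(\epsilon_1^2+\epsilon_2^2+\epsilon_3^2)\le1-\epsilon^2/18 .$$
The triangle inequality and $|\mathbb E\psi|\le1/2$ give
$$\epsilon^2\ge\|\psi F(*)-G(*)\|^2\ge\tfrac12\big(|F(*)|^2+|G(*)|^2\big).$$
Hence $|F(*)|\le\sqrt2\,\epsilon$ and $\|F\|\le|G(*)|+\epsilon_1\le(1+\sqrt2)\epsilon$. It follows that $1=\frac13(|F(*)|^2+2\|F\|^2)\le5\epsilon^2$, so the form is at most $1-1/90$. ∎

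### A. Optimal Allocations

We can now prove the main result.

*Theorem 4.2:* There is an absolute constant $c>0$ such that the following holds for all large $N$ and all $S,\beta$ with $32\log N\le\beta\le N/S$. Suppose that a broadcast algorithm gives agent 1 its component of an optimal allocation with probability at least $2/3$, for every instance in $\mathcal C(N,S,\beta)$ and every graph sequence with flooding time two. Then
$$\Lambda\ge c\,\frac{NS\beta}{\log N}.$$
This remains true if every $\mathcal G^t$ is promised to have diameter two. □

*Proof:* Suppose that $\Lambda\le nK/200$. We draw the instance and the network at random, and show that every deterministic algorithm of this volume succeeds with probability $o(1)$. Averaging over the random bits then proves the theorem.

*Step 1: the network.* Divide the rounds greedily into *phases*. Each is a maximal interval in which the lengths $B_t$, excluding that of its first round, sum to at most $n/200$. For every phase but the last, these rounds and the first round of the next phase have total length greater than $n/200$. These sets of rounds are disjoint, so there are at most $K$ phases. Add empty phases to obtain exactly $K$.

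Assign a different pair of relays, left and right, to each phase. All relays are heard by all agents in every round. For each phase $p$, every data agent gets a fresh uniform label. During that phase it is heard by the left relay of the phase, the right one, or both, as the label says, and by nobody else. The last graph persists after the algorithm stops. Every graph has diameter two, and the flooding time is two.

Draw all table entries independently and uniformly, and use the instance of Lemma 3.2.

*Step 2: histories.* Let $\mathcal H_p$ record the labels and all messages of phases $1,\dots,p$, together with the entries $f_{i,q}(s_{q-1})$ for all $i$ and $q\le p$. It determines $s_0,\dots,s_p$.

Let $\Omega_i^p$ be the set of values of $\omega_i$ that reproduce the recorded messages and entries of agent $i$ when it hears the recorded relay messages. Data agents hear only relays, and relay messages are functions of recorded messages and labels. Thus a history occurs exactly when the labels agree with it and $\omega_i\in\Omega_i^p$ for every $i$. Given $\mathcal H_p$, the $\omega_i$ are therefore independent and uniform on the sets $\Omega_i^p$.

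For $p<K$, let $Z_i^p$ be the set of $s\in\mathbb Z_Q$ such that
$$\big|\mathbb E[\chi(f_{i,p+1}(s))\mid\mathcal H_p]\big|>1/2$$
for some nontrivial character $\chi$ of $\mathbb Z_Q$. This set is determined by $\Omega_i^p$. Call $\mathcal H_p$ *good* if $s_p\notin Z_i^p$ for all $i$. The empty history $\mathcal H_0$ is good.

An entry indexed by $Z_i^p$ is at total variation distance greater than $1/4$ from uniform. By Pinsker's inequality, it has lost at least $1/8$ bit of entropy. The labels are independent of the tables, and given the labels, $\mathcal H_p$ is determined by the messages and recorded entries of the data agents. Subadditivity of entropy gives
$$\sum_i\mathbb E|Z_i^p|\le8\,I(\omega_1,\dots,\omega_n;\mathcal H_p)\le8n(\Lambda+K\log Q)\le16n^3. \tag{7}$$

*Step 3: no data agent can predict the next pointer.* Fix a good history $\mathcal H_{p-1}$. Let $\Pi$ consist of the messages sent during phase $p$, after its first round, by the two relays of that phase. It has at most $n/100$ bits. Every other relay message of the phase is determined by $\mathcal H_{p-1}$ and the earlier part of $\Pi$.

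A candidate value $\Pi_0$ thus specifies everything the data agents hear. The left view then determines what the left relay receives, and hence whether it would send its part of $\Pi_0$. The same holds on the right. By induction on the rounds, the indicator of $\{\Pi=\Pi_0\}$ has the form $F(U)G(V)$, with $F,G$ taking values in $\{0,1\}$.

Fix a data agent $i$, and condition also on $\omega_i$ and on its label in phase $p$. For a nontrivial character,
$$\chi(s_p)=\prod_j\chi(f_{j,p}(s_{p-1})).$$
Since the history is good, Lemma 4.1 applies to the other $n-1$ data agents. Fourier inversion on $\mathbb Z_Q$ gives
$$\Pr[\Pi=\Pi_0,\ s_p=s]\le\Pr[\Pi=\Pi_0]/Q+e^{-(n-1)/90}.$$
Let $Z\subseteq\mathbb Z_Q$ be any set determined by $(\mathcal H_{p-1},\omega_i,\Pi)$. Summing over $\Pi_0$ and $s\in Z$, and removing the extra conditioning, yields
$$\Pr[s_p\in Z\mid\mathcal H_{p-1}]\le\frac{\mathbb E[\,|Z|\mid\mathcal H_{p-1}]}{Q}+\eta, \tag{8}$$
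where $\eta=Q\,2^{n/100}e^{-(n-1)/90}=e^{-\Omega(n)}$.

*Step 4: conclusion.* The triple $(\mathcal H_{p-1},\omega_i,\Pi)$ determines what agent $i$ hears and sends in phase $p$, as well as its recorded entry. It therefore determines $\Omega_i^p$ and $Z_i^p$. By (7) and (8), for $1\le p<K$,
$$\Pr[\mathcal H_{p-1}\text{ good},\ \mathcal H_p\text{ not good}]\le16n^3/Q+n\eta .$$
Since $K\le n$ and $Q=n^5$, the history $\mathcal H_{K-1}$ is good except with probability at most $16/n+n^2\eta$.

The output of agent 1 is determined by $(\mathcal H_{K-1},\omega_1,\Pi)$, where $\Pi$ belongs to phase $K$. By Lemma 3.2, a correct output identifies $s_K$. Applying (8) with $|Z|\le1$, the success probability is at most
$$16/n+n^2\eta+1/Q+\eta=o(1).\qquad\blacksquare$$

### B. Feasible Solutions

An algorithm might skip the master problem, seek only a feasible solution of (1), and compensate with a larger restriction $\boldsymbol\sigma=k\delta\mathbf 1$. For $k\ge N$, no communication is needed. Each agent picks a point within $\delta$ of all its minima $L_i^s$, and feasibility of (2) implies that the result is feasible for (1). Every smaller factor has a linear cost.

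*Theorem 4.3:* Let $N$ be large, $S=2$ and $0\le k<N$. Suppose that a broadcast algorithm outputs a feasible solution of (1) with probability at least $2/3$, on every fixed digraph of diameter two, whenever (2) has a unique optimal solution. Then $\Lambda>(N-2)/200$, even if the coefficients of the $A_i$ have $O(\log N)$ bits. □

*Proof:* Now take $n=N-2$ data agents and one pair of relays, with labels drawn once. Let the $\omega_i$ be independent and uniform in $\{1,\dots,Q\}$, where $Q=n^2$, and put $\omega_i=0$ for the relays. Let $Y=\sum_i\omega_i$, and fix $z$ with $\Pr[Y=z]\ge1/(nQ)$.

Every agent has zero cost and three options, whose usages are
$$N^2\omega_i(1,-1)+o,\qquad o\in\{(1,1),(N,0),(0,N)\}.$$
Thus $\delta=1$. Set $b=(N^2(z+1)+k,\ -N^2z+k)$.

If $Y=z$, the vectors $o$ must sum to at most $(N^2+k,k)$. Problem (2) then has a single feasible point, in which everybody chooses $(N,0)$. In a feasible solution of (1), nobody chooses $(0,N)$ and not everybody chooses $(1,1)$, so somebody chooses $(N,0)$. If $Y=z+1$, the situation is symmetric, and nobody chooses $(N,0)$.

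Suppose that $\Lambda\le n/200$, and fix the random bits. Let $\Pi$ contain all relay messages and one more bit per relay, saying whether that relay or a data agent it hears chooses $(N,0)$. When $Y\in\{z,z+1\}$ and the output is feasible, $\Pi$ determines $Y$. As before, each event $\{\Pi=\Pi_0\}$ is the intersection of an event on $U$ and an event on $V$.

For $1/Q\le|\theta|\le1/2$, we have $|\mathbb E\,e^{2\pi\mathrm i\theta\omega_j}|\le1/(2Q|\theta|)\le1/2$ for each data agent $j$, so Lemma 4.1 applies. For $|\theta|<1/Q$, we use $|1-e^{-2\pi\mathrm i\theta}|\le2\pi|\theta|$. Fourier inversion gives
$$\sum_{\Pi_0}\big|\Pr[\Pi=\Pi_0,Y=z]-\Pr[\Pi=\Pi_0,Y=z+1]\big|\le\frac{2\pi}{Q^2}+8\cdot2^{n/100}e^{-n/90}.$$
The right side is $o(1/(nQ))$. Given $Y\in\{z,z+1\}$, any guess of $Y$ from $\Pi$ is therefore correct with probability at most $1/2+o(1)$. Averaging over the random bits gives a contradiction. ∎

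## V. A Nearly Optimal Distributed Algorithm

In this section $S$ is fixed, $\log N\le\beta\le N$, and the agents know a flooding time $D$.

### A. Routine for Exact Sums

A value may reach agent 1 along many paths, and so be counted many times. The routine below uses random weights to single out one path.

A window of $D$ rounds defines a layered graph with nodes $(i,\tau)$, $0\le\tau\le D$. It has an arc $(j,\tau-1)\to(i,\tau)$ when $j=i$, or when $i$ hears $j$ in round $\tau$ of the window. Put $\bar w=\lceil4D\ln(4DN^2)\rceil$ and $\kappa=D\bar w+1$.

> **Routine** Sum of integers $u_i$ with $|u_i|\le2^\beta$
>
> **Initialization:** Agent 1 sets $\Sigma=0$. The $u_i$ and $\Sigma$ are kept modulo $4N2^\beta$.
>
> **Evolution:** Repeat $\lceil8\kappa\ln N\rceil$ times:
>
> 1. Start a new window. The receiver of each arc gives it weight $\min\{G,\bar w\}$, where the $G$ are independent and $\Pr[G\ge j]=(1-\frac1{4D})^j$ for $j=0,1,\dots$
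> 2. For every $w<\kappa$, each node computes the numbers $m_j(w)$ of paths of weight $w$ reaching it from $(j,0)$, and the value $\sum_jm_j(w)u_j$. It does so by shifting and adding the tables of its predecessors, and it broadcasts the result.
> 3. Agent 1 draws $w$ uniformly from $\{0,\dots,\kappa-1\}$. Using the table at $(1,D)$, it adds $\sum_jm_j(w)u_j$ to $\Sigma$ and floods the numbers $m_j(w)$.
> 4. Each agent $j$ replaces $u_j$ by $(1-m_j(w))u_j$.

*Lemma 5.1:* The routine has volume $N(D\log N)^{O(1)}$ and gives agent 1 the exact sum with probability at least $1-N^{-3}$. □

*Proof:* Path counts are at most $N^D$, so a message has $O(\kappa(ND\log N+\beta))$ bits. This gives the volume. The quantity $\Sigma+\sum_ju_j$ is invariant, and $u_j$ vanishes permanently once $m_j(w)=1$.

Fix $j$, and first ignore the truncation. Condition on all weights outside one layer. The heaviest path from $(j,0)$ to $(1,D)$ through a given arc of that layer then has weight $G$ plus a fixed integer. By memorylessness, the probability that this arc is the unique best one is at least $1-\frac1{4D}$ times the probability that it is a best one. Summing over the arcs, the layer has a unique best arc with probability at least $1-\frac1{4D}$.

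A union bound over the layers shows that the heaviest path is unique with probability at least $3/4$. Some weight is truncated with probability at most $DN^2e^{-\bar w/(4D)}\le1/4$. Hence each repetition has $m_j(w)=1$ with probability at least $1/(2\kappa)$. All repetitions fail for $j$ with probability at most $N^{-4}$, and a union bound over $j$ concludes. ∎

### B. Computation of the Allocation

*Theorem 5.2:* Let $S$ be fixed and $\log N\le\beta\le N$. For instances in $\mathcal C(N,S,\beta)$ and synchronous networks with known flooding time $D$:

(i) a randomized algorithm of volume $N\beta(D\log N)^{O(1)}$ gives all agents the same optimal allocation with probability $1-O(1/N)$;

(ii) if the digraph is fixed, a deterministic algorithm of volume $O(D(N\log N+\beta^2))$ gives each agent its component of one optimal allocation. □

*Proof:* Let $\mathcal M=\{\boldsymbol\mu\ge0:\mathbf 1^\top\boldsymbol\mu\le R\}$. By linear programming duality, the optimal value of (4) is $J^\star=\max_{\mathcal M}q$, where
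$$q(\boldsymbol\mu)=\sum_i\min_{\mathbf x\in X_i}(c_i+A_i^\top\boldsymbol\mu)^\top\mathbf x-\boldsymbol\mu^\top(b-\boldsymbol\sigma).$$
Agent 1 runs the center-of-gravity method [16], starting from $\mathcal M$. Let $\varepsilon=2^{-C\beta}$, with $C$ a large integer depending on $S$.

At step $j$, agent 1 rounds the centroid $\hat{\boldsymbol\mu}^j$ of the current set down to a vector $\boldsymbol\mu^j$ of multiples of $\varepsilon$, and floods it. Each agent picks a minimizing vertex $\mathbf x_i^j$ of $\mathrm{conv}(X_i)$. From $S+1$ sums, agent 1 obtains the affine function
$$\ell_j(\boldsymbol\mu)=\sum_i(c_i+A_i^\top\boldsymbol\mu)^\top\mathbf x_i^j-\boldsymbol\mu^\top(b-\boldsymbol\sigma).$$
It satisfies $\ell_j\ge q$, with equality at $\boldsymbol\mu^j$. Agent 1 discards the points where $\ell_j<\ell_j(\hat{\boldsymbol\mu}^j)$.

Let $J=\max_{\mathcal M}\min_j\ell_j\ge J^\star$, attained at $\bar{\boldsymbol\mu}$. We claim that $J=J^\star$ after $O(\beta)$ steps. This is immediate if some $\ell_j$ is constant. Otherwise we use Grünbaum's theorem [17]: a half-space with the centroid of a convex body on its boundary contains at most a fraction $1-1/e$ of its volume. After $O(S\log(1/\varepsilon))$ steps, some point $\boldsymbol\mu$ of $\bar{\boldsymbol\mu}+\varepsilon(\mathcal M-\bar{\boldsymbol\mu})$ has thus been discarded, say at step $j$. If $\Gamma=2^{O(\beta)}$ bounds $R\|\nabla\ell_j\|_1$, then
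$$J\le\ell_j(\boldsymbol\mu)+\varepsilon\Gamma\le\ell_j(\hat{\boldsymbol\mu}^j)+\varepsilon\Gamma\le q(\boldsymbol\mu^j)+2\varepsilon\Gamma\le J^\star+2\varepsilon\Gamma .$$
Both $J$ and $J^\star$ are values of linear programs with $S+1$ variables and integer coefficients of $O(\beta)$ bits. Their denominators are $2^{O(\beta)}$, independently of $C$. For $C$ large, this proves the claim.

The dual of the program defining $J$ provides convex weights $\theta_j$ and $v\ge0$ such that the points $\mathbf z_i=\sum_j\theta_j\mathbf x_i^j$ satisfy
$$\sum_iA_i\mathbf z_i\le b-\boldsymbol\sigma+v\mathbf 1,\qquad \sum_ic_i^\top\mathbf z_i+Rv=J^\star .$$
A basic solution has at most $S+1$ nonzero weights, each of $O(\beta)$ bits, and agent 1 floods them. Each agent $i>1$ sets $\mathbf y_i=A_i\mathbf z_i$. Agent 1 knows $\sum_iA_i\mathbf z_i$ and takes the remainder of $b-\boldsymbol\sigma$. Then $\sum_ip_i(\mathbf y_i)\le J^\star$, so the allocation is optimal.

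For (i), compute the $O(\beta)$ sums by Lemma 5.1. Then flood all the $\mathbf y_i$, at an extra volume of $O(DN\beta)$.

For (ii), first run $D$ rounds of distance-vector updates. For every origin $j$, each agent stores its distance from $j$ and the second vertex of a shortest path from $j$ to itself. These tables have $O(N\log N)$ bits. The table of agent 1 defines a spanning tree of depth at most $D$, directed towards agent 1, who floods it. Each sum is then computed along this tree with volume $O(D\beta)$. ∎

*Remark 5.3 (Fixed and time-varying graphs):* Take $S=1$, $D=2$ and $\beta=\lceil\sqrt N\rceil$. An unknown fixed digraph requires volume $O(N\log N)$. A time-varying digraph requires $N^{3/2}$, up to polylogarithmic factors, in the worst case. □

## VI. Conclusions

We have shown that the long messages of [1] reflect a real cost of time-varying directed broadcast networks. For fixed $S$, $32\log N\le\beta\le N/S$ and a known polylogarithmic flooding time $D\ge2$, the volume needed for an optimal allocation is $N\beta$, up to polylogarithmic factors. Three limitations remain. The bounds are not matched when $S$ grows. For feasibility alone, we prove only $\Omega(N)$. Finally, our algorithm uses a common clock, random bits and knowledge of $D$, none of which DiP-COGEN-MILP requires, although the lower bounds hold with all three allowed.
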